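# Goal-Based Execution of Constraint Handling Rules with Partial Views and Independently Chosen Matches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam and Sulzmann proved that concurrent goal-based execution of Constraint Handling Rules (CHR) is sound and exhaustive when goals inspect the whole store and simultaneous matches never conflict. We remove both requirements, while keeping rule commits and the addition of built-in constraints atomic. The answers are exactly those of the abstract semantics if there is no cycle of at most $w$ goals, each overlooking the next. Here $w$ is at most the largest number of heads in a rule, and it is the exact threshold for every program without propagation rules. We also make the correspondence quantitative, counting a search for matches as one step. With high probability, random matching on $p$ threads lengthens a run by a factor $O(\log p)$, even if the scheduler sees all past random choices. This is optimal among strategies that respect the cycle condition.

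## 1 Introduction

A CHR program computes by rewriting a multiset of constraints until no rule applies (Frühwirth 1998). Implementations organize this process around goals. A new constraint looks for partners in the store, fires the rules it can, and is then dropped from the goals.

Lam and Sulzmann (2011) let many goals run at once. Their main theorem says that, for a terminating program, a concurrent derivation that uses up its goals corresponds to an abstract derivation ending in a final store. It rests on two idealizations. A goal is dropped only after an atomic inspection of the whole store. Moreover, goals that fire together are assumed to have chosen compatible matches, so the work lost in conflicts never appears in a derivation.

We prove the correspondence without these idealizations and bound the lost work. Our results are as follows.

- **Exact correspondence.** For every program, including nonterminating ones and those with propagation histories, we obtain precisely the abstract answers. We need only exclude cycles of at most $w$ goals that overlook one another, where $w$ is the *width* of the program (Theorems 1 and 2).
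- **Sharpness.** For every program without propagation rules, no smaller cycle bound suffices (Theorem 3).
- **Cost.** Under a randomized strategy, a complete run with $N$ useful steps on $p$ threads has $O(N\log p)$ steps in all. With unboundedly many threads it has $O(N\log N)$ steps and $O((d+1)\log N)$ asynchronous rounds, where $d$ is the depth of the corresponding abstract derivation. These bounds hold with high probability against adaptive schedulers (Theorem 4).
- **Optimality.** Both bounds on steps are optimal among strategies that respect the cycle condition, even if each goal knows the choices of all others (Theorem 5).

Committing a rule instance remains atomic, as does adding a built-in constraint with its wake-ups. Like Lam and Sulzmann, we treat a search for matches as one transition. We count transitions and attempted firings, not machine instructions.

Section 2 gives examples and Section 3 recalls the abstract semantics. Section 4 presents the new semantics and states the results. Related work and conclusions follow in Sections 5 and 6, and the proofs are in Section 7.

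## 2 Overview

### 2.1 Partial Views

Consider the rule $A,B,C\Leftrightarrow \mathit{true}$ and three concurrent goals $A$, $B$ and $C$. Suppose that $A$ overlooks $B$, $B$ overlooks $C$, and $C$ overlooks $A$. All three goals are dropped, although the rule applies.

The same pattern is harmless for two-headed rules, because in each pair one goal sees the other. The visibility that a program needs thus depends on its rule heads.

### 2.2 Conflicting Matches

The following rule pairs requests on a channel $c$:
$$\mathit{get}\ @\ \mathit{Get}(c,x),\ \mathit{Put}(c,y)\Leftrightarrow \mathit{true}.$$
Let $p$ threads execute $\mathit{Put}$ goals against many stored $\mathit{Get}$ constraints of one channel. If each chooses the oldest partner, one succeeds and $p-1$ fail. This can recur at every firing and cancel the benefit of concurrency.

A second rule shows another difficulty:
$$\mathit{kill}\ @\ \mathit{Kill}\ \backslash\ \mathit{Item}(x)\Leftrightarrow \mathit{true}.$$
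Suppose $n$ items have been stored and dropped. A single $\mathit{Kill}$ goal needs $n$ successive steps in the semantics of Lam and Sulzmann, although its firings are independent. It could attempt them all at once, but then $n$ such goals would make $n^2$ attempts for $n$ firings.

We will let each goal sample its matches at random, and enlarge its sample whenever its set of matches shrinks too slowly.

## 3 Constraint Handling Rules

A program $\mathcal P$ is a finite set of rules
$$r\ @\ H_P\backslash H_S\Leftrightarrow t_g\mid B$$
with kept heads $H_P$, removed heads $H_S$, guard $t_g$ and body $B$. Each rule has between $1$ and $k$ heads. It is a *propagation rule* if $H_S$ is empty. Constants hidden in asymptotic notation depend only on $\mathcal P$.

Constraints are CHR constraints or built-ins, such as equations. Each receives a fresh identifier when created, so stores are sets. We write $\mathit{Eqs}(S)$ for the built-ins in $S$.

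An *instance* $m$ is a rule together with a tuple of distinct CHR constraints, one per head. These form the set $H(m)$, and $R(m)\subseteq H(m)$ consists of those in removed positions. A set $E$ of built-ins *enables* $m$ if, for some matching substitution, $E$ entails the head equalities and the guard. We use only one property of entailment: a substitution that works for $E$ works for every superset of $E$.

An *abstract state* $(S,T)$ consists of a finite store $S$ and a *history* $T$, which is a set of propagation instances (Abdennadher 1997). An instance $m$ is *applicable* in $(S,T)$ if $H(m)\subseteq S$, $m\notin T$, and $\mathit{Eqs}(S)$ enables $m$. In that case
$$\textbf{(Rewrite)}\qquad (S,T)\ \rightarrowtail\ \bigl((S\setminus R(m))\cup B(m),\ T+m\bigr).$$
Here $B(m)$ is the body under such a substitution, with fresh identifiers and local variables. The history $T+m$ is $T\cup\{m\}$ for a propagation instance and $T$ otherwise.

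A *query* $Q$ is any finite set of constraints. Its *answers* are the states reachable from $(Q,\emptyset)$ in which no instance is applicable.

## 4 A Goal-Based CHR Semantics with Views and Attempts

A *task* is one activation or reactivation of a CHR constraint. For a task $a$, let $E(a)$ be the set of stored built-ins just after the step that creates $a$.

A *state* $\langle G\mid A\mid J\mid S\mid T\rangle$ consists of

- the goals $G$ that have not yet been stored,
- the active tasks $A$,
- a multiset $J$ of pending *attempts* $(a,m)$,
- the store $S$ and the history $T$.

An active task is *idle* if it has no pending attempt.

**Definition 1 (Views).** A *view* of $a$ is any set $V$ of tasks created so far that contains $a$. The task $a$ *sees* $m$ through $V$ if $H(m)\subseteq S$, $m\notin T$, and there are tasks $a_c\in V$, one for each constraint $c\in H(m)$, such that $a$ is among them and some $E(a_c)$ enables $m$.

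An instance that is seen is applicable in $(S,T)$. The transitions are the following.

> **(Activate)** Move a CHR constraint from $G$ to $S$ and create an active task for it.
>
> **(Solve)** Move a built-in $e$ from $G$ to $S$, and create an active task for each member of a set $W$ of stored CHR constraints. The set $W$ must contain a head of every instance with stored heads that the stored built-ins enable after this step but not before it.
>
> **(Match)** An idle task $a$ chooses a finite nonempty multiset of instances, called a *batch*. Each must be applicable in $(S,T)$ and have the constraint of $a$ as a head. Add the corresponding attempts to $J$.
>
> **(Commit)** Remove from $J$ an attempt whose instance $m$ is applicable in $(S,T)$. Delete $R(m)$ from $S$, add $B(m)$ to $G$, and replace $T$ by $T+m$.
>
> **(Abort)** Remove from $J$ an attempt whose instance is not applicable in $(S,T)$.
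>
> **(Drop)** Remove an idle task from $A$, naming a view through which it sees no instance.

A *run* from $Q$ is a sequence of transitions that starts with $G=Q$ and all other components empty. A state is *final* if $G$, $A$ and $J$ are empty. A state $\sigma$ represents the abstract state $\mathit{abs}(\sigma)=(G\cup S,T)$.

**Definition 2 (Consistency).** The *miss graph* of a run has all tasks of the run as vertices. It has an arc $a\to b$ if $a$ is dropped with a view that does not contain $b$. The run is *$g$-consistent* if this graph has no directed cycle of length at most $g$.

In particular, a dropped task misses all tasks created after its (Drop) step.

### 4.1 Discussion

**The earlier semantics.** Lam and Sulzmann show that their concurrent derivations can be serialized. Each serialized derivation is a run in our sense, with their numbered goals as active tasks. Their (Propagate) is a (Match) followed at once by a (Commit), and their (Simplify) adds a (Drop). Every view contains all tasks created so far. Arcs therefore lead from older to younger tasks, and the miss graph is acyclic.

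Their rules leave histories implicit. Theorems 1 and 2 below hold, with the same proofs, if $T$ is never extended. They therefore contain the earlier correspondence with the abstract semantics.

**Searches over many steps.** The *standard view* of $a$ consists of the tasks created no later than $a$. Standard views also give an acyclic miss graph. The set of instances seen through a fixed view can only shrink. A search before (Drop) may thus be interleaved with arbitrary other steps, provided it covers the instances that are seen throughout. A failed search need never be repeated.

**Split stores.** Suppose each task registers at several sites, and its view consists of itself and the earlier visitors of those sites. If any $g$ or fewer tasks share a site, the last of them to arrive there misses none of the others. The run is then $g$-consistent, even if the sites disagree about the order of arrivals. Commits must still be atomic.

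### 4.2 Correspondence Results

**Definition 3 (Width).** A set $X$ of CHR constraints is *critical* if, for some finite set $E$ of built-ins and some history $T$, an instance is applicable in $(X\cup E,T)$ but none is applicable in $(X'\cup E,T)$ for any $X'\subsetneq X$. The *width* $w(\mathcal P)$ is the largest size of a critical set, or $0$ if there is none.

A critical set is the head set of an instance, so $w(\mathcal P)\le k$. The inequality can be strict. The program with rules $A,B\Leftrightarrow\mathit{true}$ and $A,B,C\Leftrightarrow\mathit{true}$ has width $2$.

#### 4.2.1 Correspondence of Derivations

**Theorem 1 (Correspondence of Derivations).** *Under $\mathit{abs}$, every (Commit) step is a (Rewrite) step, and every other step leaves the abstract state unchanged. Every finite or infinite abstract derivation from $(Q,\emptyset)$ arises in this way from a run without (Drop) steps.*

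#### 4.2.2 Correspondence of Termination

**Lemma 1 (Applicable Instances Are Visible).** *Let $m$ be applicable in $(S,T)$ at the end of a finite run. For $c\in H(m)$, let $a_c$ be the latest task for $c$. From the creation of the last of these tasks to the end of the run, each $a_c$ sees $m$ through every view that contains them all.*

If all these tasks have been dropped, each must therefore miss another. This produces a short cycle, which gives the next theorem.

**Theorem 2 (Correspondence of Termination).** *Let $\mathcal P$ be any program, $Q$ any query, and $g\ge w(\mathcal P)$.*

1. *The answers of $Q$ are exactly the states $\mathit{abs}(\sigma)$ such that $\sigma$ is final and is reached by a $g$-consistent run from $Q$.*
2. *Every infinite run yields an infinite abstract derivation. Every infinite abstract derivation arises from a $g$-consistent run.*

**Theorem 3 (Sharpness).** *Let $\mathcal P$ have no propagation rules, and let $1\le g<w(\mathcal P)$. For some query, a $g$-consistent run reaches a final state in which an instance is still applicable.*

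### 4.3 Optimizing the Choice of Matches

A *scheduler* selects the next goal to store, attempt to resolve, or idle task to move. It also selects the sets $W$. It knows the entire past, including all random choices already made. A *strategy* decides which (Match) or (Drop) step a selected task performs.

A task is *in progress* from its first (Match) until its (Drop). A scheduler is *$p$-bounded* if at most $p$ tasks are ever in progress together.

#### 4.3.1 A Randomized Strategy

The *candidates* $C(a)$ of a task are the instances it currently sees through its standard view. The *resources* of an instance are $\mathit{res}(m)=H(m)\cup\{m\}$, and committing $m$ *consumes* $R(m)\cup\{m\}$. Three facts follow from the definitions.

- A commit consumes at most $k+1$ resources, and no resource is consumed twice.
- The set $C(a)$ never grows.
- An instance leaves $C(a)$ exactly when one of its resources is consumed.

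For a positive integer $q$, a *$q$-pool* of a set $C$ of instances is an inclusion-minimal $\Pi\subseteq C$ with the following property: any set of at most $(k+1)q$ resources that meets $\mathit{res}(m)$ for all $m\in\Pi$ does so for all $m\in C$. The *$\infty$-pool* of $C$ is $C$ itself. Pools of nonempty sets are nonempty.

Let $\gamma\ge2$ be an integer. Under the strategy $\mathrm{Rand}(q,\gamma)$, each task keeps a pool $\Pi$, initially empty, and two numbers $s$ and $u$. A selected task $a$ acts as follows.

> 1. If $C(a)=\emptyset$, perform (Drop) with the standard view and stop.
> 2. Put $L:=\Pi\cap C(a)$.
>    - If $L=\emptyset$, start a new *phase*: let $\Pi$ be a $q$-pool of $C(a)$, and put $L:=\Pi$ and $s:=1$.
>    - Otherwise, if $|L|>u/\gamma$, put $s:=\gamma s$.
>    - Otherwise put $s:=\max(1,s/\gamma)$.
> 3. Put $u:=|L|$, and perform (Match) with $s$ independent uniform samples from $L$.

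No task consults the attempts of another. If the candidates correspond to the older entries of one index bucket, as for *get*, a balanced tree with subtree sizes can count and sample them in logarithmic time. For general rules, counting, sampling and forming pools may be expensive. We do not bound this internal cost of (Match).

#### 4.3.2 Correspondence of Cost

**Definition 4 (Size).** A finite run from $Q$ with $D$ commits and $K$ created tasks has *size* $N=2+|Q|+D+K$.

For a nonempty run that reaches a final state, $N$ is within a constant factor of the number of useful steps, namely (Activate), (Solve), (Commit) and (Drop). If there are no wake-ups, then $N=O(1+|Q|+D)$.

**Definition 5 (Depth).** In an abstract derivation, the query has level $0$. The level of a step firing $m$ is the least $\ell\ge1$ such that all heads of $m$ have level below $\ell$, and the current built-ins of level below $\ell$ enable $m$. The body receives level $\ell$. The *depth* is the largest level of a step, or $0$ if there is no step.

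**Definition 6 (Rounds).** A run is cut into consecutive *rounds*, each starting in a nonfinal state. A round ends as soon as every goal in $G$ at its start has been stored, every attempt pending at its start has been resolved, and every task idle at its start has moved.

**Theorem 4 (Correspondence of Cost).** *Fix a program, a query, a scheduler, integers $p,\gamma\ge2$, and $0<\delta<1$. Each of the following holds with probability at least $1-\delta$, simultaneously for all finite prefixes of the run. Here $N$ is the size of the prefix and $d$ is the depth of its abstract derivation.*

1. *If the scheduler is $p$-bounded, the number of steps and attempts under $\mathrm{Rand}(p,\gamma)$ is*
$$O\bigl(\gamma^2(N\log p+\log(1/\delta))\bigr).$$
2. *Under $\mathrm{Rand}(\infty,\gamma)$, the number of steps and attempts is*
$$O\bigl(\gamma^2(N\log N+\log(1/\delta))\bigr).$$
*Moreover, every task posts at most*
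$$b=O\bigl(1+\log_\gamma(N+\log(1/\delta))\bigr)$$
*batches, and there are at most $(d+1)(2b+2)$ complete rounds.*

*The bounds on steps and attempts also hold if $s$ is kept at $1$.*

These runs use standard views, so Theorem 2 makes their answers correct with certainty. Only the cost is random. The bounds in the introduction are the case $\gamma=2$.

The idea of the proof is as follows. If the order in which resources disappear were fixed in advance, a random candidate would usually outlive many other candidates. The scheduler can adapt this order to the samples. However, the relevant part of the order can be described with $O(N\log p)$ bits, and this limits what adapting can achieve.

**Theorem 5 (Lower Bounds).** *Consider any strategy that produces only $2$-consistent runs. It may be randomized and may know the entire past.*

1. *For the rule* get *and every $p\ge2$, there are arbitrarily large queries and $p$-bounded schedulers that force $\Omega(N\log p)$ attempts. One of these queries has $N=\Theta(p)$.*
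2. *For the rule* kill *and all $n\ge4$ and $b\ge1$, there are a query with $N=\Theta(n)$ and a scheduler that force either more than $b$ batches from some task, or at least $\frac n2\bigl((n/2)^{1/b}-1\bigr)$ attempts.*

By part 2, a strategy that makes $N(\log N)^{O(1)}$ attempts needs $\Omega(\log N/\log\log N)$ batches for some task. Theorem 4 attains this when $\gamma=\Theta(\log N)$.

## 5 Related Work

### 5.1 CHR Execution Schemes

The semantics of Lam and Sulzmann (2011) is the closest predecessor of ours. It builds on the refined semantics of Duck et al. (2004) and formalizes the implementation of Sulzmann and Lam (2008). The counterexamples it gives for late storage, split stores and multi-step execution each amount to two tasks missing one another.

Frühwirth (2018) surveys later parallel and distributed semantics, and notes that most parallel ones exclude propagation rules. Lam and Cervesato (2013) distribute CHR over local stores by restricting the shape of rule heads. Sneyers et al. (2009) study the cost of sequential CHR. We know of no earlier exact visibility threshold for CHR, and of no earlier logarithmic bound on the cost of conflicting matches.

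### 5.2 Production Rules and Join Patterns

Making the last arrival responsible for a match is an established idea. It appears in the timestamps of LEAPS (Miranker et al. 1990) and in the join patterns of Turon and Russo (2011). Our standard views follow it. Theorems 2 and 3 show how far one can go when no global order of arrivals exists. Characterizing harmful executions by cycles is familiar from Shasha and Snir (1988).

### 5.3 Asynchronous Task Allocation

In the Write-All problem, asynchronous processors share a fixed set of independent jobs. Anderson and Woll (1997) limit duplicated work by combining random orders with a union bound over completion orders. Lattanzi et al. (2011) use sampling and a union bound over outcomes to compute maximal matchings in synchronous rounds.

Our upper bound builds on these union-bound arguments. It handles overlapping matches that are created during the run, and its overhead on $p$ threads does not depend on the size of the store. Pools are representative families in the sense of Monien (1985). Part 1 of Theorem 5 adapts the pigeonhole adversaries used for Write-All (Buss et al. 1996).

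## 6 Conclusion

The correspondence between goal-based and abstract CHR survives partial views and conflicting matches. The width of a program bounds the visibility it needs, and the bound is exact in the absence of propagation rules. Under this visibility condition, conflicts among $p$ threads cost a factor $\Theta(\log p)$ in the worst case, and independent random choices achieve it.

It remains open which programs admit indexes that turn our bounds on transitions into bounds on machine time.

## 7 Proofs

### 7.1 Correspondence of Derivations

**Proof of Theorem 1.** (Activate) and (Solve) move a constraint from $G$ to $S$. (Match), (Abort) and (Drop) change none of $G$, $S$ and $T$. An instance applicable in $(S,T)$ is applicable in $(G\cup S,T)$ with the same substitution, so (Commit) is a (Rewrite) step.

Conversely, simulate each step of an abstract derivation as follows. First store all goals, taking $W$ to be all stored CHR constraints. The store now equals the abstract store. No task has been dropped, so every stored CHR constraint has an idle task. Let a task for one of the heads post the required instance, and commit it. ∎

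### 7.2 Correspondence of Termination

**Proof of Lemma 1.** Let $a$ be a youngest task among the $a_c$. Each head was in the store when its task was created, and is in the store at the end. Removed constraints never return, and histories only grow. Hence $H(m)\subseteq S$ and $m\notin T$ from the creation of $a$ onwards.

It remains to show that $E(a)$ enables $m$. If not, some later (Solve) step is the first after which $m$ is enabled. That step creates a task for a head of $m$, contrary to the choice of the $a_c$. ∎

**Proof of Theorem 2.** (1) Let a $g$-consistent run reach a final state with store $S$ and history $T$. By Theorem 1, $(S,T)$ is reachable from $(Q,\emptyset)$.

Suppose an instance is applicable in $(S,T)$, and choose one, $m$, with $H(m)$ inclusion-minimal. Then $H(m)$ is critical, as witnessed by $\mathit{Eqs}(S)$ and $T$. Thus $|H(m)|\le g$. All tasks $a_c$ of Lemma 1 have been dropped, and by that lemma none was dropped with a view containing them all. Each therefore has an arc to another. Following these arcs gives a cycle of length at most $g$, a contradiction.

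Conversely, simulate a derivation of an answer as in Theorem 1, and store the remaining goals. No instance is applicable, so all tasks can be dropped with the set of all tasks as their view. The miss graph has no arcs.

(2) Consider a run with finitely many commits. It creates finitely many constraints. Hence it has finitely many (Activate) and (Solve) steps, tasks, and (Drop) steps. An attempt posted after the last commit stays applicable and is never resolved. Each task therefore performs at most one (Match) after the last commit. So there are finitely many attempts, and the run is finite. The second claim follows from Theorem 1, since a run without (Drop) steps has no arcs. ∎

**Proof of Theorem 3.** Let $X=\{c_1,\dots,c_w\}$ be critical, with $w=w(\mathcal P)\ge2$ and witness $E$. The witnessing history is empty, because there are no propagation rules.

Start from the query $X\cup E$. Solve the members of $E$, and then activate those of $X$, creating tasks $a_1,\dots,a_w$. Drop each $a_i$ with the view that omits only $a_{i+1}$, with indices taken modulo $w$. This is allowed, since an instance seen by $a_i$ would be applicable in $((X\setminus\{c_{i+1}\})\cup E,\emptyset)$.

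The miss graph is a single cycle of length $w>g$. The resulting state is final, and an instance is applicable in its store $X\cup E$. ∎

### 7.3 Correspondence of Cost

We use two classical results.

- **Bollobás (1965).** If $|A_i|\le\alpha$ and $|B_i|\le\beta$ for $1\le i\le n$, and $A_i\cap B_j=\emptyset$ exactly when $i=j$, then $n\le\binom{\alpha+\beta}{\alpha}$.
- **Ville (1939).** A nonnegative supermartingale with initial value $1$ ever reaches a value of at least $x$ with probability at most $1/x$.

We treat both parts of Theorem 4 together. For a given prefix, put $z=p$ in part 1 and $z=N$ in part 2.

**Lemma 2 (Pools and Phases).** *A prefix has $O(N)$ phases. The instances of any pool have at most $M=z^{O(1)}$ resources in total.*

*Proof.* For $q=\infty$, each task has at most one phase. There are $O(N)$ constraints and hence $O(N^k)$ instances.

Now let $q=p$, and let $\Pi$ be a pool of $C$. By minimality, for each $m\in\Pi$ there is a set $X_m$ of at most $(k+1)p$ resources that meets $\mathit{res}(m')$ for all $m'\in\Pi\setminus\{m\}$, but not for all $m'\in C$. As $\Pi$ is a pool, $X_m$ is disjoint from $\mathit{res}(m)$. Bollobás's theorem gives
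$$|\Pi|\le\binom{(k+1)(p+1)}{k+1}.$$

Suppose a phase is followed by another phase of the same task. Between their starts, every member of the first pool loses a resource, while some candidate loses none. So more than $(k+1)p$ resources are consumed, which takes more than $p$ commits. The task is in progress throughout this interval, so each commit lies in at most $p$ such intervals. There are thus at most $D$ such intervals and at most $K+D$ phases. ∎

Call a batch with sample space $L$ *slow* if the prefix contains a next batch of the same phase, and the sample space $L'$ of that batch satisfies $|L'|>|L|/\gamma$. Call all other batches *fast*. Let $U$ be the total number of attempts in slow batches, and let $F$ be the number of fast batches.

Within a phase the sample space never grows. Each fast batch other than the last of its phase shrinks it by a factor of at least $\gamma$. A phase with pool $\Pi$ therefore has at most $1+\log_\gamma|\Pi|$ fast batches. By Lemma 2,
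$$F=O(N\log z).\tag{1}$$

**Lemma 3 (Slow Batches).** *With probability at least $1-\delta$, every prefix satisfies*
$$U=O\bigl(\gamma(N\log z+\log(1/\delta))\bigr).$$

*Proof.* We define a family of gamblers who bet on the samples. With high probability none of them wins much. On the other hand, for every prefix one of them wins on all slow batches.

*The gamblers.* An *advice* $\omega$ is a nonempty finite sequence of positive integers. Its weight is
$$\mu(\omega)=\prod_{x\text{ entry of }\omega}\frac1{2x(x+1)}.$$
The sequences of length $n$ have total weight $2^{-n}$, so all weights sum to $1$.

The gambler with advice $\omega$ keeps a prediction $\pi(r)$ for each resource $r$, initially $\infty$. Suppose a phase starts after $j$ commits. Before its first samples are drawn, the gambler lists the resources of its pool in a fixed order. It reads from $\omega$ a number $n+1$ followed by $n$ pairs $(i,o)$. For each pair it sets $\pi(r)=j+o$, where $r$ is the $i$th listed resource. Incomplete or invalid instructions are ignored.

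Put $\rho=1-1/\gamma$, and let $\hat\pi(m)$ be the minimum of $\pi$ on $\mathit{res}(m)$. Just before $s$ samples are drawn from $L$, the gambler forms
$$Y=\bigl\{m\in L:\ |\{m'\in L:\hat\pi(m')\le\hat\pi(m)\}|<\rho|L|\bigr\}.$$
We have $|Y|<\rho|L|$. If $Y$ is nonempty, this follows by considering a member with the largest prediction.

The gambler's capital $Z_\omega$ starts at $1$. It is multiplied by $(1+\rho^{-s})/2$ if all $s$ samples lie in $Y$, and by $1/2$ otherwise. Since $L$, $Y$ and $s$ are determined before the draw, the conditional expectation of this factor is at most
$$\tfrac12+\tfrac12\rho^{-s}\rho^{s}=1.$$
Thus $Z_\omega$ is a nonnegative supermartingale for each fixed $\omega$. By Ville's inequality and a union bound, with probability at least $1-\delta$,
$$Z_\omega<\frac1{\delta\mu(\omega)}\quad\text{for all }\omega\text{ and at all times.}\tag{2}$$
Assume (2), and fix a prefix with at least one batch. Because (2) covers every advice, we may choose the advice to depend on this prefix.

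*The advice for a prefix.* The *span* of a phase extends from its first to its last (Match) in the prefix. Go through the phases in order of their starts. For each, name those resources of its pool that are consumed during its span and have not been named before. Choose each offset $o$ so that the prediction is the number of the commit that consumes the resource.

With this advice $\omega$, every finite prediction is correct. Moreover, from the start of a phase, every resource of its pool that is consumed during its span has a finite prediction.

Consider a slow batch with sample space $L$. Let the next batch of its phase have sample space $L'$ and be posted after $j'$ commits. At the time of the slow batch, the two properties just stated give
$$L\setminus L'=\{m\in L:\hat\pi(m)\le j'\}.$$
This set has fewer than $\rho|L|$ members, so it is contained in $Y$. Every sample of the slow batch is committed or aborted before the next batch, and so lies in $L\setminus L'$. The gambler's capital is therefore multiplied by
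$$\frac{1+\rho^{-s}}2\ \ge\ \rho^{-s/2}\ \ge\ e^{s/(2\gamma)}.$$
Each fast batch multiplies it by at least $1/2$. Now (2) yields
$$\frac U{2\gamma}\ \le\ F\ln2+\ln\frac1\delta+\ln\frac1{\mu(\omega)}.\tag{3}$$

*The weight of the advice.* At most $(k+1)D$ resources are named, and there are $O(N)$ phases. So $\omega$ has $O(N)$ entries. Entries other than offsets are at most $M+1$.

In part 2, every offset is at most $D$. In part 1, a phase names at most $M$ resources, and each of its offsets is at most the number of commits in its span. A commit lies in at most $p$ spans, so the offsets sum to at most $MpD$.

In both cases the entries sum to at most $yN$, for some $y=z^{O(1)}$ with $y\ge2$. Using $2x(x+1)\le4x^2$ and $\ln x\le\ln y+x/y$, we obtain
$$\ln\frac1{\mu(\omega)}\le\sum_{x\text{ entry of }\omega}\Bigl(\ln4+2\ln y+\frac{2x}y\Bigr)=O(N\log z).$$
Together with (1) and (3), this proves the lemma. ∎

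**Proof of Theorem 4.** Assume the event of Lemma 3.

*Steps and attempts.* Batch sizes are powers of $\gamma$. Charge a fast batch of size $s>1$ to the latest earlier slow batch of size $s/\gamma$ in its phase. Such a batch exists, because sizes start at $1$ and rise only after slow batches. No batch is charged twice: after a fast batch of size $s$, a new slow batch of size $s/\gamma$ is needed before size $s$ recurs.

There are thus at most $(1+\gamma)U+F$ attempts. If $s$ is kept at $1$, Lemmas 2 and 3 are unaffected and there are $U+F$ attempts. The number of (Match), (Commit) and (Abort) steps is at most twice the number of attempts, and there are $O(N)$ other steps. The bounds follow from (1) and Lemma 3.

*Batches.* For $q=\infty$, a task has at most one phase, with $f=O(1+\log_\gamma N)$ fast batches. The quantity $\log_\gamma s$ starts at $0$. It rises by one after a slow batch and falls by at most one after a fast batch. No batch is larger than $\max(1,\gamma U)$. So the task has at most $f+\log_\gamma\max(1,\gamma U)$ slow batches, and Lemma 3 gives the stated bound $b$.

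*Rounds.* A task alternates between idle periods and periods with pending attempts, and has at most $2b+1$ such periods in the prefix. Every complete round that starts while the task is active ends at least one period. Hence a task that exists at the end of round $r$ has been dropped once round $r+2b+1$ is complete.

Put $\lambda=2b+2$, and regard the query as created in round $0$. We show by induction on $\ell$ that a commit of level $\ell$ occurs no later than round $\ell\lambda$.

Suppose that such a commit, of an instance $m$, occurs later. All constraints of level below $\ell$ are created by round $(\ell-1)\lambda$, and so have been moved to the store by the end of the next round. At that moment $m$ is applicable in $(S,T)$, and it remains so until it is committed.

Apply Lemma 1 at that moment, and let $a$ be a youngest task among the $a_c$. Its standard view contains all the $a_c$. Hence $m$ is a candidate of $a$ from the creation of $a$ until the commit, and $a$ cannot be dropped in this time. But $a$ has been dropped by the end of round
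$$(\ell-1)\lambda+1+(2b+1)=\ell\lambda,$$
a contradiction.

All commits of the prefix therefore occur by round $d\lambda$. If $(d+1)\lambda$ rounds are complete, then all goals have been stored by round $d\lambda+1$, and all tasks have been dropped by round $(d+1)\lambda$. The state is then final, and no further round starts. ∎

### 7.4 Lower Bounds

**Proof of Theorem 5.** In both parts, the scheduler activates and drops the $\mathit{Get}$ or $\mathit{Item}$ constraints before it activates their partners. Their tasks have no instance to post, so they must drop when selected. They miss all later tasks. By $2$-consistency, the view of every later task must contain them. A later task therefore cannot drop while its constraint forms an applicable instance with one of theirs.

(1) Let $h=\lfloor p/2\rfloor$. Take $n\ge1$ channels, each with $h$ ground $\mathit{Get}$ constraints and $p$ ground $\mathit{Put}$ constraints. Then $N=\Theta(np)$.

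The scheduler handles the channels in turn. After dropping the $\mathit{Get}$ tasks of a channel, it activates the $\mathit{Put}$ constraints. While $u\ge1$ of the $\mathit{Get}$ constraints remain, it aborts all inapplicable attempts and selects every idle task whose $\mathit{Put}$ is still stored. Each of the $p-h+u\ge p/2$ stored $\mathit{Put}$ constraints now has an applicable pending attempt. Some $\mathit{Get}$ occurs in at least $p/(2u)$ of these attempts, and the scheduler commits one of them. When $u=0$, it aborts the remaining attempts and drops the tasks.

This scheduler is $p$-bounded. The attempts counted for different values of $u$ involve different $\mathit{Get}$ constraints. The total is therefore at least
$$n\,\frac p2\sum_{u=1}^{h}\frac1u=\Omega(N\log p).$$
For $n=1$ we have $N=\Theta(p)$.

(2) Take $n$ items and $n$ copies of $\mathit{Kill}$, and put $\theta=(n/2)^{1/b}-1>0$. While more than $n/2$ items and an unused $\mathit{Kill}$ remain, the scheduler activates that $\mathit{Kill}$ and runs its task alone. It resolves each batch until the task posts one of size at least $\theta(1+c)$, where $c$ is the number of that task's earlier attempts. It leaves this batch pending and moves on.

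Suppose some task posts no such batch among its first $b$. Each of these batches multiplies $1+c$ by less than $1+\theta$, so together they contain fewer than $(1+\theta)^b=n/2$ attempts. Items remain throughout, so the task cannot drop and must post more than $b$ batches.

Otherwise, each task removes at most $c$ items and makes at least $\theta(1+c)$ attempts, with $c$ taken when the scheduler moves on. The process ends when at least $n/2$ items are gone or all $n$ tasks have been used. In either case the values $1+c$ sum to at least $n/2$, which gives at least $\theta n/2$ attempts. ∎

## References

Abdennadher, S. 1997. Operational semantics and confluence of constraint propagation rules. In *Proc. CP'97*, 252–266.

Anderson, R. J. and Woll, H. 1997. Algorithms for the certified Write-All problem. *SIAM Journal on Computing* 26, 5, 1277–1283.

Bollobás, B. 1965. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae* 16, 447–452.

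Buss, J. F., Kanellakis, P. C., Ragde, P. L., and Shvartsman, A. A. 1996. Parallel algorithms with processor failures and delays. *Journal of Algorithms* 20, 1, 45–86.

Duck, G. J., Stuckey, P. J., García de la Banda, M., and Holzbaur, C. 2004. The refined operational semantics of Constraint Handling Rules. In *Proc. ICLP'04*, 90–104.

Frühwirth, T. 1998. Theory and practice of Constraint Handling Rules. *Journal of Logic Programming* 37, 1–3, 95–138.

Frühwirth, T. 2018. Parallelism, concurrency and distribution in Constraint Handling Rules: A survey. *Theory and Practice of Logic Programming* 18, 5–6, 759–805.

Lam, E. S. L. and Cervesato, I. 2013. Decentralized execution of Constraint Handling Rules for ensembles. In *Proc. PPDP'13*.

Lam, E. S. L. and Sulzmann, M. 2011. Concurrent goal-based execution of Constraint Handling Rules. *Theory and Practice of Logic Programming* 11, 6, 841–879. arXiv:1006.3039.

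Lattanzi, S., Moseley, B., Suri, S., and Vassilvitskii, S. 2011. Filtering: A method for solving graph problems in MapReduce. In *Proc. SPAA'11*.

Miranker, D. P., Brant, D. A., Lofaso, B., and Gadbois, D. 1990. On the performance of lazy matching in production systems. In *Proc. AAAI'90*, 685–692.

Monien, B. 1985. How to find long paths efficiently. *Annals of Discrete Mathematics* 25, 239–254.

Shasha, D. and Snir, M. 1988. Efficient and correct execution of parallel programs that share memory. *ACM Transactions on Programming Languages and Systems* 10, 2, 282–312.

Sneyers, J., Schrijvers, T., and Demoen, B. 2009. The computational power and complexity of Constraint Handling Rules. *ACM Transactions on Programming Languages and Systems* 31, 2.

Sulzmann, M. and Lam, E. S. L. 2008. Parallel execution of multi-set constraint rewrite rules. In *Proc. PPDP'08*, 20–31.

Turon, A. J. and Russo, C. V. 2011. Scalable join patterns. In *Proc. OOPSLA'11*.

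Ville, J. 1939. *Étude critique de la notion de collectif*. Gauthier-Villars.
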